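# Few-pass randomized SVD beyond the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

For a positive semidefinite matrix $A$, Tzeng et al. (2022) proved that $q$ iterations of randomized SVD attain an $\Omega(n^{-1/(2q+1)})$ fraction of the maximum of $x^TAx$ on the sphere. Applications, however, usually need a vector in some other set $\mathcal T$. We ask for which sets the guarantee survives.

On the hypercube, rounding even the exact top eigenvector can lose a factor of order $n$. We show that rescaling the rows between passes restores the ratio $\Omega(n^{-1/(2q+1)})$ for every $q$, with an absolute constant and nearly linear memory. The exponent is optimal, and $O(\ln n)$ passes give a constant ratio.

We then answer the question for all sets that are invariant under sign changes. The guarantee survives, up to polylogarithmic factors, if and only if the convex hull of $\mathcal T$ is within a polylogarithmic factor of being quadratically convex.

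## 1 INTRODUCTION

Many algorithms in data analysis maximize a quadratic form over a set $\mathcal T\subseteq\mathbb R^n$ in two stages. They approximate a leading eigenvector, often by randomized SVD (RSVD; Halko et al., 2011), and then round it into $\mathcal T$. Motivated by this scheme, Tzeng et al. (2022) analyzed the first stage when passes over the matrix are scarce. For a positive semidefinite (p.s.d.) matrix, they showed that $q$ iterations with $d$ columns reach an $\Omega((d/n)^{1/(2q+1)})$ fraction of the top eigenvalue.

In this paper we ask what $q$ passes achieve for the final objective,
$$R_{\mathcal T}(x)=\frac{x^TAx}{\mathrm{OPT}},\qquad \mathrm{OPT}=\max_{y\in\mathcal T}y^TAy .$$
As in RSVD, a *pass* multiplies $A$ by a block of $d$ vectors. Sets of interest include **(1)** the cube $\{\pm1\}^n$, which encodes partitions; **(2)** the normalized vectors of $\{0,\pm1\}^n$, which encode two conflicting groups; **(3)** the sparse unit vectors of sparse PCA; and **(4)** the $\ell_p$ balls.

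Two natural approaches fail already on the cube.

- *Rounding the eigenvector.* Let $A=2e_1e_1^T+yy^T/(n-1)$, where $y_1=0$ and the other entries of $y$ are random signs. The top eigenvector is $e_1$. Any sign vector computed from it has expected value $3$, while $\mathrm{OPT}=n+1$.
- *Rounding after every pass.* Let $A=I+\mathbf 1\mathbf 1^T/(10\sqrt n)$. With probability at least $0.99$, a random sign vector is a fixed point of $x\mapsto\operatorname{sign}(Ax)$ and has ratio $O(n^{-1/2})$.

Nevertheless, the cube admits the same exponent as the sphere. Our variant of RSVD attains expected ratio $\Omega(n^{-1/(2q+1)})$ in exactly $q$ passes (Theorem 1). One pass gives $n^{-1/3}$, two give $n^{-1/5}$, and $\ln n$ give a constant. No algorithm with polylogarithmic block size has a better exponent (Theorem 2). For indefinite matrices, the same iteration approximates the $\infty\to1$ norm without any spectral assumption (Theorem 3).

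The main technical point is that the log-convexity behind the analysis of Tzeng et al. persists when the preconditioner changes between passes, *provided that it only increases*. We increase a diagonal preconditioner just enough to keep the rows of the iterate bounded. If its trace becomes large, the iterates that raised it yield a good solution. If its trace stays small, the power iteration succeeds.

Finally, we determine which sign-symmetric sets behave in this way. The answer depends on one parameter $M(\mathcal T)\ge1$, the distance from quadratic convexity. The guarantee holds with a loss of $qM^2$ (Theorem 4). Conversely, $Q$ fully adaptive products cannot achieve a ratio above $(Q\ln n)^{O(1)}M^{-1/4}$ (Theorem 5). The lower bound holds for each individual set.

## 2 RELATED WORK

On the sphere, the analyses of Kuczyński and Woźniakowski (1992) and Musco and Musco (2015) address the regime of $\Omega(\ln n)$ passes. The closest work to ours is Tzeng et al. (2022), whose chain of Cauchy–Schwarz inequalities we generalize in Lemma 2.

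On the cube, semidefinite programming gives the ratio $2/\pi$ (Nesterov, 1998). The dual solution is a diagonal scaling, the Pietsch factorization, which Tropp (2009) computes by mirror descent. Fast first-order solvers are given by Arora and Kale (2007), Peng et al. (2012), and Lee and Padmanabhan (2020). Their analyses require at least logarithmically many sequential rounds. Moreover, the error in the last of these works is $\varepsilon\sum_{ij}|A_{ij}|$, and this sum can exceed $\mathrm{OPT}$ polynomially. Mei et al. (2017) analyze low-rank local search, with polynomial iteration bounds. We are not aware of an earlier trade-off between ratio and passes on the cube for $o(\ln n)$ passes.

Our scaling rule is borrowed from AdaGrad (Duchi et al., 2011). Quadratic convexity appears in minimax estimation (Donoho et al., 1990) and in semidefinite relaxation (Nesterov, 2000). Levy and Duchi (2019) showed that it governs when diagonally scaled gradient methods are optimal for stochastic convex minimization. Section 5 is similar in spirit, but concerns convex maximization and all matrix–vector algorithms.

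Theorem 2 adapts the spiked-matrix argument of Simchowitz et al. (2018); see also Kacham and Woodruff (2023). We include it to certify the exponent and claim no new technique there. Theorem 5 needs a different instance, because an outlying spike is found in $O(\ln n)$ passes. Its proof uses the hardness of solving linear systems from products, a subject studied by Braverman et al. (2020) and Dereziński et al. (2026). We prove the version that we need.

## 3 PRELIMINARIES

Throughout, $n\ge3$ and $A\ne0$ is a real symmetric $n\times n$ matrix. Products, quotients, powers and inequalities of vectors are entrywise, with $0/0=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Constants hidden by $O$ and $\Omega$ are absolute, and in particular do not depend on $q$.

A *$(q,d)$-algorithm* accesses $A$ only through $q$ passes, each with at most $d$ vectors. The vectors may depend arbitrarily on earlier answers and on random coins. All our lower bounds refer to this model.

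For p.s.d. $A$ we use the Cauchy–Schwarz inequality in the form
$$\operatorname{tr}(X^TAP)^2\le \operatorname{tr}(X^TAX)\operatorname{tr}(P^TAP).\tag{1}$$
We also use two classical rounding schemes, neither of which looks at $A$.

**Lemma 1.**

*(a) (Nesterov, 1998.) If $A$ is p.s.d. and $\xi\sim\mathcal N(0,Z)$, where $Z$ has unit diagonal, then $x=\operatorname{sign}(\xi)$ satisfies $\mathbb E\,x^TAx\ge\frac2\pi\operatorname{tr}(AZ)$.*

*(b) (Krivine's rounding; see Alon and Naor, 2006.) Given vectors $\alpha_i,\alpha_j'$ of norm at most $1$, one can sample signs $x_i,y_j$ with $\mathbb E\,x_iy_j=\frac2\pi\ln(1+\sqrt2)\,\langle\alpha_i,\alpha_j'\rangle$ for all $i,j$.*

## 4 SCALED RANDOMIZED SVD

Algorithm 1 carries $q$ independent Gaussian blocks through the same iteration. Block $t$ is used to estimate the row norms after pass $t$ and is then retired. This is a $(q,d)$-algorithm with $d=q(k+1)$, and it stores $O(nd)$ numbers.

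> **Algorithm 1:** ScaledRSVD$(A,q,k)$
>
> Draw independent $S_1,\dots,S_q\sim\mathcal N(0,1)^{n\times k}$ and $g_0,\dots,g_q\sim\mathcal N(0,I_n)$. Set $F_j\leftarrow[S_j\;\,g_j]$ for $j=1,\dots,q$.
>
> For $t=1,\dots,q$:
> 1. $F_j\leftarrow AF_j$ for all $j\ge t$. *(One pass.)*
> 2. Let $b_t$ be the vector of row norms of the first $k$ columns of $F_t$, divided by $\sqrt k$. Let $\xi_t$ be the last column of $F_t$.
> 3. If $t=1$, set $v_1\leftarrow(\|b_1\|_1/n)\mathbf 1$. Otherwise set $v_t\leftarrow\beta_tw_{t-1}$, where $\beta_t=\max\{1,\|b_t\|_1/\|w_{t-1}\|_1\}$.
> 4. Set $w_t\leftarrow(v_t^2+b_t^2)^{1/2}$, and $F_j\leftarrow\operatorname{diag}(w_t)^{-1}F_j$ for all $j>t$.
>
> Return $\hat x=\operatorname{sign}(\xi_1+\dots+\xi_q+w_qg_0)$.

### 4.1 Analysis of ScaledRSVD

Almost surely all the weights $w_t$ are positive. Put $D_t=\operatorname{diag}(w_t)$ and $\tau=\|w_q\|_1$, and define
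$$P_0=I,\qquad Y_t=AP_{t-1},\qquad P_t=D_t^{-1}Y_t .$$
These matrices are never formed, but after pass $t$ we have $F_t=Y_t[S_t\;\,g_t]$. Let $a_t$ be the vector of row norms of $Y_t$.

Let $\mathcal E$ be the event that, for every $t$, each row norm of $Y_tS_t/\sqrt k$ and of $P_{t-1}S_t/\sqrt k$ is within a factor $2$ of the corresponding row norm of $Y_t$ and of $P_{t-1}$. On $\mathcal E$ we have $a_t/2\le b_t\le2a_t$. Both $Y_t$ and $P_{t-1}$ depend only on $S_1,\dots,S_{t-1}$, so $\chi^2$ tail bounds give
$$\mathbb P(\mathcal E)\ge1-4qn\,e^{-\Omega(k)}.$$
From now on we take $k=O(\ln(qn))$ large enough that $\mathbb P(\mathcal E)\ge1-1/n$.

Let $\rho_t=(b_1^2+\dots+b_t^2)^{1/2}$. We claim that
$$\rho_t\le w_t\qquad\text{and}\qquad\tau\le2\|\rho_q\|_1.\tag{2}$$
The first inequality follows by induction from $v_t\ge w_{t-1}$. For the second, let $r$ be the last index with $\|v_r\|_1=\|b_r\|_1$; the index $1$ qualifies. Then $v_t=w_{t-1}$ for all $t>r$. Hence $w_q\le v_r+\rho_q$, and $\|v_r\|_1=\|b_r\|_1\le\|\rho_q\|_1$.

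The matrices $D_t^{-1}A$ need not commute, so their eigenvalues alone do not control the growth of their product. Monotonicity supplies this control.

**Lemma 2.** *Let $A$ be symmetric, let $0\prec\Delta_0\preceq\dots\preceq\Delta_q$, and put $Y=A\Delta_{q-1}^{-1}A\cdots\Delta_1^{-1}A$. If $Au=\mu\Delta_qu$ and $u^T\Delta_qu=1$, then*
$$\|\Delta_0^{-1/2}Y^Tu\|^2\ge\mu^{2q}.$$

*Proof.* Assume $\mu\ne0$. Run the iteration backwards, with $y_q=u$ and $y_{t-1}=\Delta_{t-1}^{-1}Ay_t$, and let $m_t=y_t^T\Delta_ty_t$. Then $m_0$ is the quantity to be bounded, $m_q=1$, and
$$m_{q-1}=(Au)^T\Delta_{q-1}^{-1}Au\ge(Au)^T\Delta_q^{-1}Au=\mu^2.$$
For $1\le t<q$, the symmetry of $A$, Cauchy–Schwarz, and $\Delta_{t-1}\preceq\Delta_{t+1}$ give
$$m_t=y_t^TAy_{t+1}=y_{t-1}^T\Delta_{t-1}y_{t+1}\le\sqrt{m_{t-1}m_{t+1}} .$$
Thus $m_0/m_1\ge m_1/m_2\ge\dots\ge m_{q-1}/m_q\ge\mu^2$. Multiplying these ratios proves the claim. ∎

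Step 3 ensures that we can apply this lemma at the final scale $\tau$, even though that scale is unknown at the start.

**Lemma 3.** *Let $\Sigma\succeq D_q$. If $Au=\mu\Sigma u$ and $u^T\Sigma u=1$, then*
$$\|Y_q^Tu\|^2\ge\frac{\tau}{2^qn}\,\mu^{2q}.$$

*Proof.* Since $\|b_t\|_1\le\|v_t\|_1$, we have $\|w_t\|_1\le2\|v_t\|_1$. Therefore $\tau\le2^q\beta_2\cdots\beta_q\|v_1\|_1$. Set
$$\Delta_0=\frac{\tau}{2^qn}I,\qquad\Delta_t=\beta_{t+1}\cdots\beta_q\,D_t\quad(1\le t<q),\qquad\Delta_q=\Sigma .$$
This sequence is nondecreasing, because $w_t\ge\beta_tw_{t-1}$, $w_1\ge v_1$, and $v_1$ is a multiple of $\mathbf 1$. The matrix $Y$ of Lemma 2 equals $Y_q$ divided by a scalar that is at least $1$. The claim follows. ∎

### 4.2 Positive semidefinite matrices

**Theorem 1.** *Let $A$ be p.s.d., let $\mathcal T=\{\pm1\}^n$, and let $\hat x=\mathrm{ScaledRSVD}(A,q,k)$ for any $q\in\mathbb N$. Then*
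$$\mathbb E\,R_{\mathcal T}(\hat x)=\Omega\big(n^{-1/(2q+1)}\big).$$

*Proof.* The ratio is nonnegative, so we may fix $S_1,\dots,S_q$ in $\mathcal E$ and average only over the $g_t$. The vector that we round is Gaussian with covariance $\sum_tY_tY_t^T+D_q^2$. Its coordinates have standard deviations
$$\sigma=(s^2+w_q^2)^{1/2},\qquad\text{where }s^2=\textstyle\sum_ta_t^2.$$
By (2), $w_q\le\sigma\le\sqrt5\,w_q$ and $\|s\|_1\ge\tau/4$. Put $\Sigma=\operatorname{diag}(\sigma)$ and $X_t=\Sigma^{-1}Y_t$. Lemma 1(a) gives
$$\mathbb E\,\hat x^TA\hat x\ge\tfrac2\pi\Phi,\qquad\text{where }\Phi=\sum_{t=1}^q\operatorname{tr}(X_t^TAX_t).$$
We bound $\Phi$ in two ways.

*A bound for large $\tau$.* We apply (1) to $X=[X_1\cdots X_q]$ and $P=[P_0\cdots P_{q-1}]$. First,
$$\operatorname{tr}(X^TAP)=\sum_i\frac{s_i^2}{\sigma_i}\ge\frac{\|s\|_1^2}{\|\sigma\|_1}\ge\frac{\tau}{16\sqrt5}.$$
Next, bounding $\operatorname{tr}(P_{t-1}^TY_t)$ row by row gives
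$$\operatorname{tr}(P^TAP)\le\|a_1\|_1+\sum_{t=2}^q\Big\|\frac{a_{t-1}a_t}{w_{t-1}}\Big\|_1\le2\tau+4\sum_{t=2}^q\Big\|\frac{b_{t-1}b_t}{\rho_{t-1}}\Big\|_1 .$$
In each coordinate,
$$\frac{b_{t-1}b_t}{\rho_{t-1}}\le\frac{b_{t-1}^2}{2\rho_{t-1}}+\frac{\sqrt2\,b_t^2}{\rho_t}.$$
Indeed, if $b_t\le\rho_{t-1}$, then $\rho_t\le\sqrt2\rho_{t-1}$ and the AM–GM inequality applies. Otherwise $\rho_t\le\sqrt2\,b_t$, and the left side is at most $b_t$.

With $\rho_0=0$ we have $b_t^2/\rho_t\le2(\rho_t-\rho_{t-1})$. The sum over $t$ therefore telescopes to at most $4\rho_q$ in each coordinate. Hence $\operatorname{tr}(P^TAP)\le18\tau$, and (1) yields
$$\Phi=\Omega(\tau).\tag{3}$$

*A bound for small $\tau$.* Let $\mu$ be the largest eigenvalue of $\Sigma^{-1}A$, with eigenvector $u$ normalized by $u^T\Sigma u=1$. Since $A\preceq\mu\Sigma$, we have $\mathrm{OPT}\le\mu\|\sigma\|_1\le\sqrt5\,\mu\tau$. By Cauchy–Schwarz and Lemma 3,
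$$\operatorname{tr}(X_q^TAX_q)\ge\frac{\|X_q^TAu\|^2}{u^TAu}=\mu\|Y_q^Tu\|^2\ge\frac{\mathrm{OPT}^{2q+1}}{\sqrt5\,10^q\,n\,\tau^{2q}}.\tag{4}$$

If $\tau\ge\frac14n^{-1/(2q+1)}\mathrm{OPT}$, then (3) proves the theorem. Otherwise (4) gives $\Phi\ge n^{-1/(2q+1)}\mathrm{OPT}/\sqrt5$. ∎

**Remark 1.** With $q=\lceil\ln n\rceil$, the ratio is a constant and the memory is $O(n\ln^2n)$. The algorithm needs no orthogonalization, no eigendecomposition, and no estimate of $\mathrm{OPT}$.

The next theorem, proved in Appendix A, shows that the exponent cannot be improved.

**Theorem 2.** *For $\mathcal T=\{\pm1\}^n$ and every $(q,d)$-algorithm, there is a p.s.d. matrix on which the expected ratio is $O\big((d/n)^{1/(2q+1)}\big)$.*

At the block size of Algorithm 1, Theorems 1 and 2 differ by a factor $O((\ln n)^{1/(2q+1)})$. This factor is a constant once $q\ge\ln\ln n$.

### 4.3 Indefinite matrices

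Lemma 2 does not require $A$ to be p.s.d. For general $A$ it controls the norm
$$\|A\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x^TAy,$$
which is within a factor $4$ of the cut norm.

**Theorem 3.** *For every symmetric $A$, the $q$ passes of Algorithm 1 suffice to sample $x,y\in\{\pm1\}^n$ with*
$$\mathbb E\,x^TAy=\Omega\big(q^{-1/2}\,n^{-1/(2q)}\big)\,\|A\|_{\infty\to1}.$$

*Proof.* The algorithm has computed $\hat P=k^{-1/2}[P_0S_1\cdots P_{q-1}S_q]$ and $A\hat P$, and the row norms of $A\hat P$ are $\rho_q$. Let $\kappa$ be the largest row norm of $\hat P$. Apply Lemma 1(b) to the normalized rows of $A\hat P$ and the rows of $\hat P/\kappa$. The expected value is a constant multiple of $\|\rho_q\|_1/\kappa$, which is always nonnegative. On $\mathcal E$ we have $\kappa\le4\sqrt q$, so by (2) this value is $\Omega(\tau/\sqrt q)$.

Now let $\mu$ be an eigenvalue of $D_q^{-1}A$ of largest modulus, with eigenvector $u$ satisfying $u^TD_qu=1$. On $\mathcal E$,
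$$\|Y_q^Tu\|^2\le\|D_q^{-1/2}Y_q\|_F^2=\|a_q^2/w_q\|_1\le4\tau .$$
Lemma 3 then gives $|\mu|\le3n^{1/(2q)}$. Finally, $\|A\|_{\infty\to1}\le|\mu|\tau$. ∎

## 5 EXTENSION: WHICH FEASIBLE SETS ADMIT THE GUARANTEE?

Call $\mathcal T$ *sign-symmetric* if it is compact, spans $\mathbb R^n$, and is invariant under changing the sign of any coordinate. For p.s.d. $A$, optimizing over $\mathcal T$ is equivalent to optimizing over $\mathcal C=\operatorname{conv}\mathcal T$. Indeed, every point of $\mathcal C$ is the mean of a random point of $\mathcal T$, whose expected value is at least as large.

**Definition 1.** Let $\mathcal K=\operatorname{conv}\{x^2:x\in\mathcal C\}$. The *quadratic hull* of $\mathcal T$ is $\mathcal Q=\{x:x^2\in\mathcal K\}$, and
$$M(\mathcal T)=\min\{M:\mathcal Q\subseteq M\mathcal C\}=\max_{b\ge0,\ b\ne0}\ \frac{\max_{\zeta\in\mathcal Q}\langle b,\zeta\rangle}{\max_{x\in\mathcal C}\langle b,x\rangle}.$$
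The set $\mathcal C$ is *quadratically convex* when $M(\mathcal T)=1$.

In this section we count only products with $A$. Computations that involve $\mathcal T$ alone are free.

**Theorem 4.** *For every sign-symmetric $\mathcal T$ and every $q$, there is a $(q,O(q\ln(qn)))$-algorithm whose expected ratio on every p.s.d. matrix is*
$$\Omega\left(\frac{n^{-1/(2q+1)}}{q\,M(\mathcal T)^2}\right).$$

The proof, in Appendix B.1, replaces the $\ell_1$ norm of the weights by the support function of $\mathcal K$. One might suspect that the dependence on $M$ comes from using diagonal scalings. It is in fact unavoidable.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every sign-symmetric $\mathcal T$ and every algorithm that makes $Q\ge1$ adaptive matrix–vector products, there is a p.s.d. matrix on which the expected ratio is at most*
$$(Q\ln n)^{C}\,M(\mathcal T)^{-1/4}.$$

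We prove Theorem 5 in Appendices B.2–B.4. When $M$ is large, a random low-rank form can have eigenvalues of order $M$ and still be bounded on $\mathcal T$. We spread its nonzero eigenvalues almost down to zero, so that a few products cannot filter them out. This form hides a spike of size $M^{1/4}$, although the spike dominates the objective on $\mathcal T$.

**Corollary 1.** *For a sequence of sign-symmetric sets $\mathcal T_n\subseteq\mathbb R^n$, the following are equivalent.*

1. *$M(\mathcal T_n)\le\operatorname{polylog}n$.*
2. *For every $q\le\lceil\ln n\rceil$, some $(q,\operatorname{polylog}n)$-algorithm has expected ratio at least $n^{-1/(2q+1)}/\operatorname{polylog}n$ on all p.s.d. matrices.*
3. *Some algorithm with $\operatorname{polylog}n$ products has expected ratio at least $1/\operatorname{polylog}n$ on all p.s.d. matrices.*

*Proof.* Theorem 4 gives 1⇒2. Taking $q=\lceil\ln n\rceil$ gives 2⇒3. Theorem 5 gives 3⇒1. ∎

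The table evaluates the examples from the introduction.

| $\mathcal T$ | $M(\mathcal T)$ | Guarantee survives |
|---|---|---|
| Sphere, cube, $\ell_p$ ball with $p\ge2$ | $1$ | Yes |
| Normalized vectors of $\{0,\pm1\}^n$ | $\le\sqrt{1+\ln n}$ | Yes |
| $s$-sparse unit vectors | $\sqrt{n/s}$ | If and only if $s\ge n/\operatorname{polylog}n$ |
| $\ell_p$ ball with fixed $1\le p<2$ | $n^{1/p-1/2}$ | No |

In the last three rows, $\mathcal Q$ is the Euclidean unit ball, and the values follow from the second formula in Definition 1. For the second row, note that if $b$ is sorted decreasingly, the denominator is at least $\sqrt j\,b_j$ for every $j$.

**Remark 2.** The case $s=1$ asks for a large diagonal entry of a p.s.d. matrix. For some absolute $c>0$, achieving expected ratio $n^{-c}$ on this task takes $n^{\Omega(1)}$ products. In contrast, $O(\ln^3n)$ products give a constant ratio over the $2^n$ sign vectors.

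## 6 CONCLUSION

The few-pass guarantee of randomized SVD extends from the sphere to the cube, provided that the coordinates are rescaled between passes. Among sign-symmetric sets, approximate quadratic convexity is necessary and sufficient for such an extension.

Several questions remain. We do not know whether the factor $d^{1/(2q+1)}$ permitted by Theorem 2 is attainable on the cube for large $d$. The powers of $M$ in Theorems 4 and 5 do not match. Theorem 3 concerns the bilinear form, and does not give a multiplicative guarantee for one-sided indefinite objectives such as modularity. Finally, a characterization without sign symmetry is open.

## A PROOF OF TIGHTNESS

A $\mathrm{GOE}(n)$ matrix $W$ is symmetric with density proportional to $e^{-n\|W\|_F^2/4}$. We use two standard facts.

**Lemma 4.**

*(a) (Davidson and Szarek, 2001.) For $\delta>0$, $\mathbb P(\|W\|>2+\delta)\le2e^{-n\delta^2/4}$.*

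*(b) (Simchowitz et al., 2018.) Let $f_1,f_2,\dots$ be orthonormal, with $f_j$ determined by $Wf_1,\dots,Wf_{j-1}$ and by coins independent of $W$. Let $\Pi_j$ project onto $\{f_1,\dots,f_j\}^\perp$. Given the coins and the earlier answers, $\Pi_jWf_j\sim\mathcal N(0,\Pi_j/n)$ and $f_j^TWf_j\sim\mathcal N(0,2/n)$, independently.*

In both lower bounds we may assume that the queries are orthonormal. We extend the algorithm arbitrarily to inputs that are not p.s.d.

**Proof of Theorem 2.** Let $\lambda=\frac12(n/d)^{1/(2q+1)}$. We may assume $\lambda\ge1$. Take
$$A=\lambda uu^T+3I+W,$$
where $u$ is uniform in $\{\pm n^{-1/2}\}^n$ and $W\sim\mathrm{GOE}(n)$ is independent of $u$. Fix the coins of the algorithm. Let the columns of $V_t$ be the queries of pass $t$, let $V_{q+1}=\hat x/\sqrt n$, and put $m_t=n\,\mathbb E\|V_t^Tu\|^2$.

Compare the law of the answers given $u$ with their law when $\lambda=0$. By Lemma 4(b), a query $f$ adds at most $n\lambda^2\langle u,f\rangle^2/2$ to the KL divergence. Hence the mutual information $I_t$ between $u$ and the first $t$ passes satisfies
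$$I_t\le\frac{\lambda^2}{2}\sum_{j\le t}m_j .$$

For a fixed $V$ with at most $d$ orthonormal columns and a standard Gaussian vector $g$,
$$\mathbb E\,e^{n\|V^Tu\|^2/4}=\mathbb E\,e^{\langle\sqrt n\,u,Vg\rangle/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}\le2^{d/2}.$$
The Donsker–Varadhan inequality therefore gives $m_t\le4I_{t-1}+2d$. By induction, $m_t\le2d(1+2\lambda^2)^{t-1}$. In particular,
$$\lambda\,\mathbb E\langle u,\hat x\rangle^2=\lambda m_{q+1}\le2d\,3^q\lambda^{2q+1}\le n .$$

The event $\|W\|\le3$ has probability at least $1/2$. On it, $A$ is p.s.d., $\mathrm{OPT}\ge\lambda n$, and $\hat x^TA\hat x\le\lambda\langle u,\hat x\rangle^2+6n$. Conditioned on this event, the expected ratio is at most $14/\lambda$. Averaging over the coins yields a fixed p.s.d. matrix with the same bound. ∎

## B PROOFS FOR SIGN-SYMMETRIC SETS

The sets $\mathcal C$, $\mathcal K$ and $\mathcal Q$ are closed under multiplying coordinates by numbers in $[0,1]$, and $\mathcal K$ contains a strictly positive vector. For $w\ge0$ define
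$$\nu(w)=\max_{z\in\mathcal K}\langle w,z\rangle=\max_{x\in\mathcal C}x^T\operatorname{diag}(w)\,x .$$
This function is monotone, positively homogeneous and subadditive.

**Lemma 5.** *Let $b\ge0$, and let $\zeta\ge0$ maximize $\langle b,\cdot\rangle$ on $\mathcal Q$, with $\zeta_i=0$ wherever $b_i=0$. Then $\zeta_i>0$ wherever $b_i>0$, and $\nu(b/\zeta)\le\langle b,\zeta\rangle$.*

*Proof.* The point $\zeta^2$ maximizes $\sum_ib_i\sqrt{z_i}$ on $\mathcal K$. Positivity holds because the square root has infinite slope at zero. First-order optimality then gives $\langle b/\zeta,\,z-\zeta^2\rangle\le0$ for all $z\in\mathcal K$. ∎

### B.1 The upper bound

**Proof of Theorem 4.** Rescale the coordinates so that $\mathbf 1$ maximizes $\sum_i\ln z_i$ on $\mathcal K$. This changes neither $M$ nor the access model. Then $\zeta_0:=\mathbf 1$ lies in $\mathcal Q$, and first-order optimality gives $\nu(\mathbf 1)=n$.

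Run Algorithm 1 with the following weights. Let $\zeta_t$ be given by Lemma 5 for $b_t$, put $N_t=\langle b_t,\zeta_t\rangle$, and set
$$v_1=\frac{N_1}{n}\mathbf 1,\qquad v_t=\max\Big\{1,\frac{N_t}{\nu(w_{t-1})}\Big\}\,w_{t-1}\quad(t\ge2),\qquad w_t=v_t+\frac{b_t}{\zeta_t}.$$
Let $\tau=\nu(w_q)$. Lemma 5 gives $\nu(w_t)\le\nu(v_t)+N_t\le2\nu(v_t)$. The proof of Lemma 3 therefore applies with $\nu$ in place of $\|\cdot\|_1$. By induction we also have $\tau\le(q+1)\max_tN_t$.

Work on $\mathcal E$, where the row norms of $P_t$ are at most $2\zeta_t$. We form two candidates in $\mathcal Q$.

*First candidate.* Choose $t$ maximizing $N_t$, and take $x=\zeta_t\operatorname{sign}(\xi_t)$. Put $X=\operatorname{diag}(\zeta_t/a_t)Y_t$. Lemma 1(a), applied to $\operatorname{diag}(\zeta_t)A\operatorname{diag}(\zeta_t)$ on the support of $\zeta_t$, gives $\mathbb E\,x^TAx\ge\frac2\pi\operatorname{tr}(X^TAX)$. Moreover,
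$$\operatorname{tr}(X^TAP_{t-1})=\langle\zeta_t,a_t\rangle\ge N_t/2,\qquad\operatorname{tr}(P_{t-1}^TAP_{t-1})\le4\langle\zeta_{t-1},b_t\rangle\le4N_t .$$
By (1), the expected value of $x$ is $\Omega(N_t)=\Omega(\tau/q)$.

*Second candidate.* Take $x'=\zeta_q\operatorname{sign}(\xi_q+\zeta_qw_qg_0)$. Put $\sigma=(a_q^2/\zeta_q^2+w_q^2)^{1/2}$ and $X_q=\operatorname{diag}(\sigma)^{-1}Y_q$. In the same way, the expected value of $x'$ is at least $\frac2\pi\operatorname{tr}(X_q^TAX_q)$. We have $w_q\le\sigma\le\sqrt5\,w_q$. If $\mu$ is the largest eigenvalue of $\operatorname{diag}(\sigma)^{-1}A$, then $\mathrm{OPT}\le\mu\,\nu(\sigma)\le\sqrt5\,\mu\tau$. Hence (4) holds unchanged.

Choose one of the two candidates uniformly at random. The case distinction in the proof of Theorem 1 shows that its expected value is $\Omega(q^{-1}n^{-1/(2q+1)})\,\mathrm{OPT}$. Divide it by $M$ to obtain a point of $\mathcal C$, and output a random point of $\mathcal T$ with that mean. ∎

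### B.2 Sets that are far from quadratically convex

Write $M=M(\mathcal T)$ and $\ell=1+\ln n$.

**Lemma 6.** *After restricting to a suitable set of $m$ coordinates and rescaling them, the following hold.*

1. *Every $x\in\mathcal C$ satisfies $\|x\|\le1$ and $\|x\|_1\le\sqrt{m\ell}/M$.*
2. *There is a random $u\in\mathcal C$ with $\|u\|^2\ge1/(2\ell)$ and $\mathbb E\,uu^T\preceq2I/m$.*

*In particular, $m\ge M^2/(2\ell^2)$.*

*Proof.* Coordinate projections and coordinate sections of $\mathcal C$ coincide, so restriction is unambiguous. Let $b$ attain the maximum in Definition 1. Take $\zeta$ from Lemma 5, and normalize $b$ so that $\langle b,\zeta\rangle=1$. Restrict to the support of $b$, and multiply coordinate $i$ by $\sqrt{b_i/\zeta_i}$.

In the new coordinates, Lemma 5 says that $\|x\|\le1$ on $\mathcal C$. The probability vector $p=b\zeta$ belongs to $\mathcal K$, and $\sum_i\sqrt{p_i}\,|x_i|\le1/M$ on $\mathcal C$. Sort $p$ decreasingly. Since $\sum_{j\le n}1/j\le\ell$, some $m$ satisfies $p_m\ge1/(m\ell)$. Keeping the first $m$ coordinates gives item 1.

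Now $\mathbf 1/(m\ell)\in\mathcal K$, so this vector equals $\mathbb E\,x^2$ for a random $x\in\mathcal C$. After randomizing the signs, $\mathbb E\,xx^T=I/(m\ell)$. Since $\mathbb E\|x\|^2=1/\ell$ and $\|x\|\le1$, the event $\|x\|^2\ge1/(2\ell)$ has probability at least $1/(2\ell)$. Conditioning on it gives item 2. The last claim follows from $\|u\|\le\|u\|_1$. ∎

### B.3 A matrix whose large eigenvalues cannot be filtered out

We work on these $m$ coordinates and let the input matrix vanish elsewhere. Write $\alpha\lesssim\alpha'$ for $\alpha\le(Q\ln n)^{O(1)}\alpha'$. We may assume that $M$ exceeds a sufficiently large fixed power of $Q\ln n$, since otherwise Theorem 5 is trivial.

Let $r=\lceil m/M\rceil$. Then $r\ge M/(2\ell^2)$ and $r/m\le2/M$. Take independent
$$X\sim\mathcal N(0,1/r)^{r\times m},\qquad W\sim\mathrm{GOE}(r),\qquad W'\sim\mathrm{GOE}(m),$$
put $\delta=2\sqrt{(\ln n)/r}$, and define
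$$B=(2+\delta)I+W,\qquad A_0=X^TBX+3I+W'.$$

Chevet's inequality (Gordon, 1985), with $g\sim\mathcal N(0,I_m)$, gives
$$\mathbb E\sup_{x\in\mathcal C}\|Xx\|\le\sup_{x\in\mathcal C}\|x\|+\frac{\mathbb E\sup_{x\in\mathcal C}\langle g,x\rangle}{\sqrt r}\le1+\frac{\sqrt{2m}\,\ell}{M\sqrt r}\le2 .$$
Here we used item 1 of Lemma 6 and $\mathbb E\|g\|_\infty\le\sqrt{2\ell}$. By Gaussian concentration and Lemma 4(a), with probability $1-O(1/n)$,
$$A_0\succeq0\qquad\text{and}\qquad\max_{x\in\mathcal C}x^TA_0x=O(1).\tag{5}$$

**Lemma 7.** *Let $V=[v_1\cdots v_Q]$ be the orthonormal queries of an algorithm run on $A_0$. With probability $1-O(1/n)$, we have $\|BXVc\|\ge\|c\|/(64Q^2)^2$ for all $c\in\mathbb R^Q$.*

*Proof.* Put $z_t=Xv_t$ and $\mathcal Z=\operatorname{span}(z_1,\dots,z_Q)$.

*Fresh randomness from $X$.* Condition on $W$, $W'$ and the coins. Reveal
$$Xv_1,\quad X^TBz_1,\quad Xv_2,\quad X^TBz_2,\quad\dots$$
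in this order. These vectors determine the answers that the algorithm receives.

Let $\Pi$ project onto $\operatorname{span}(Bz_1,\dots,Bz_{t-1})$. Before $Xv_t$ is revealed, the block of $X$ orthogonal to all earlier left and right queries is still an independent Gaussian block. So $(I-\Pi)z_t$ is conditionally $\mathcal N(0,(I-\Pi)/r)$. Add $\Pi\gamma_t'$, where $\gamma_t'\sim\mathcal N(0,I/r)$ is an auxiliary independent vector. This gives a vector $\gamma_t\sim\mathcal N(0,I/r)$, independent of $W$ and of the past, such that
$$z_t-\gamma_t\in B\mathcal Z.\tag{6}$$

*Fresh randomness from $W$.* Now condition instead on $X$, $W'$, the coins and the auxiliary vectors. Both $z_t$ and $\gamma_t$ are determined by $Wz_1,\dots,Wz_{t-1}$. Since $r>2Q$, the previous step shows that the $z_t$ are almost surely linearly independent. Let $f_1,\dots,f_Q$ be their Gram–Schmidt basis, and let $h_j$ be the component of $Wf_j$ orthogonal to $f_1,\dots,f_j$. Lemma 4(b) applies to these queries.

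*Near-orthogonality.* Write $E=[f_1\cdots f_Q]$, $H=[h_1\cdots h_Q]$ and $\Gamma=[\gamma_1\cdots\gamma_Q]$. Consider any two vectors of the sequence $\gamma_1,h_1,\gamma_2,h_2,\dots$. Under one of the two conditionings above, the earlier vector is fixed and the later one is a centered Gaussian. The covariance of the later vector is $1/r$ times a projector of corank at most $Q$.

Gaussian and $\chi^2$ tail bounds therefore show that, with probability $1-O(1/n)$,
$$\big\|[\Gamma\ H]^T[\Gamma\ H]-I\big\|\le\epsilon,\qquad\max_j|f_j^TWf_j|\le\epsilon,\qquad\delta\le\epsilon,$$
where $\epsilon=O(Q^2\sqrt{(\ln n)/r})$. By our assumption on $M$, we may take $\epsilon Q^2$ to be below any fixed constant.

*Factoring $B$.* Let $J=HE^T$. The matrix $H^TE$ is strictly upper triangular, so $(J^T)^{Q+1}=0$. Also $\|J\|\le1+\epsilon$. The finite Neumann series gives $\|(I+J^T)^{-1}\|\le4Q$. By the symmetry of $W$,
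$$Wf_j=h_j+\sum_{i<j}\langle h_i,f_j\rangle f_i+(f_j^TWf_j)f_j .$$
Thus, for $z\in\mathcal Z$ and $c\in\mathbb R^Q$,
$$Bz=(J+2I+J^T)z+O(\epsilon\|z\|),\qquad J^TJz=z+O(\epsilon\|z\|),\qquad J^T\Gamma c=O(\epsilon\|c\|).$$
Together these identities give
$$\Gamma c+Bz=(I+J^T)^2(\Gamma c+Jz)+O\big(\epsilon(\|c\|+\|z\|)\big).$$
Near-orthogonality gives $\|\Gamma c+Jz\|\ge\frac12(\|c\|^2+\|z\|^2)^{1/2}$. Therefore
$$\|\Gamma c+Bz\|\ge\frac{(\|c\|^2+\|z\|^2)^{1/2}}{64Q^2}.\tag{7}$$

By (6), $XVc=\Gamma c+Bz$ for some $z\in\mathcal Z$, so (7) gives $\|XVc\|\ge\|c\|/(64Q^2)$. Applying (7) again, to the pair $(0,XVc)$, completes the proof. ∎

### B.4 The lower bound

**Proof of Theorem 5.** Draw $u$ from Lemma 6, independently of $A_0$, and put $A_\lambda=A_0+\lambda uu^T$ for $\lambda\in\mathbb R$. For the analysis, record $Xv_t$ and $BXv_t$ together with each answer $A_\lambda v_t$. Let $\mathbb P_\lambda$ be the joint law of $u$, the coins, and this extended transcript.

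*The likelihood ratio.* Suppose first that $V$ is fixed. Let $V_\perp$ complete it to an orthonormal basis, and put $a=V^Tu$ and $G=BXV$. The law of $(XV,G)$ does not depend on $\lambda$. Given $u$, $XV$ and $G$, the answers consist of two independent Gaussian blocks:
$$V^TA_\lambda V=(XV)^TG+3I+V^TW'V+\lambda aa^T,$$
$$V_\perp^TA_\lambda V=(XV_\perp)^TG+V_\perp^TW'V+\lambda(V_\perp^Tu)a^T.$$
The rows of the second block are independent, with covariance $K=G^TG/r+I/m$. The parameter $\lambda$ only shifts the means. Hence
$$L_\lambda:=\frac{d\mathbb P_\lambda}{d\mathbb P_0}=e^{\lambda\Xi-\lambda^2\Psi},\qquad\Psi=\frac m4\|a\|^4+\frac12\|V_\perp^Tu\|^2\,a^TK^{-1}a,\tag{8}$$
where $\Xi$ does not depend on $\lambda$.

Formula (8) also holds for adaptive queries, evaluated at the realized $V$. Each query is a function of the past, so the conditional law of the next observation is the same as if the realized queries had been fixed in advance. The likelihood ratio is the product of the conditional ratios.

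*The spike is hard to detect.* Take $\lambda=M^{1/4}$, and let $\eta=\mathbb E_0\min\{1,\lambda^2\Psi\}$. Under $\mathbb P_0$, the vector $u$ is independent of $V$, so $\mathbb E_0\|a\|^2\le2Q/m$. On the event of Lemma 7, $\|K^{-1}\|=O(rQ^8)$. Using $\min\{1,y^2\}\le y$ for the first term of $\Psi$, we get
$$\eta\le O(1/n)+\big(\lambda\sqrt m+O(\lambda^2rQ^8)\big)\frac{2Q}{m}\lesssim M^{-1/2}.$$

By (8), $L_\lambda L_{-\lambda}=e^{-2\lambda^2\Psi}$. Both factors have mean $1$ under $\mathbb P_0$, so
$$\mathbb E_0\big(\sqrt{L_\lambda}-\sqrt{L_{-\lambda}}\big)^2=2-2\,\mathbb E_0e^{-\lambda^2\Psi}\le2\eta .$$
The number $e^{-\lambda^2\Psi/2}$ lies between $\sqrt{L_\lambda}$ and $\sqrt{L_{-\lambda}}$. It follows that
$$d_{\mathrm{TV}}(\mathbb P_\lambda,\mathbb P_0)=\mathbb E_0(1-L_\lambda)_+\le2\,\mathbb E_0\big(1-\sqrt{L_\lambda}\big)_+\le2\eta+2\sqrt{2\eta}\lesssim M^{-1/4}.$$

*The ratio.* Let $\hat x\in\mathcal C$ be the output restricted to the $m$ coordinates. We have $\langle u,\hat x\rangle^2\le1$. Under $\mathbb P_0$ the output is independent of $u$, so $\mathbb E_0\langle u,\hat x\rangle^2\le2/m$. Consequently $\mathbb E_\lambda\langle u,\hat x\rangle^2\lesssim M^{-1/4}$.

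On the event (5), the matrix $A_\lambda$ is p.s.d., and
$$\mathrm{OPT}\ge\lambda\|u\|^4\ge\frac{\lambda}{4\ell^2},\qquad\hat x^TA_\lambda\hat x\le O(1)+\lambda\langle u,\hat x\rangle^2 .$$
This event has probability at least $1/2$. Conditioned on it, the expected ratio is therefore at most
$$O(\ell^2)\big(\lambda^{-1}+\mathbb E_\lambda\langle u,\hat x\rangle^2\big)\lesssim M^{-1/4}.$$
By averaging, some fixed p.s.d. matrix satisfies the same bound. ∎
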